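# Contrastive Gradient Accumulation without Rematerialization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a contrastive batch is split into $K$ microbatches, BASIC and GradCache encode every microbatch twice: once to form the similarity matrix, and once more to back-propagate. We ask what the second forward pass buys, and find that it is not needed for unbiasedness. A closed-form rule that encodes each microbatch once has exactly the full-batch gradient as its expectation, for every batch and every temperature. Its mean squared error on the negative-pair probabilities in any softmax row is at most $7/3$, however large $K$ is.

We then determine the smallest worst-case error of any unbiased rule, for every batch size, microbatch size and number of recomputed microbatches. The answer is an explicit finite sum. Without recomputation its limit as $K\to\infty$ is at least $39/17$, so the closed-form rule is asymptotically within 2% of optimal. Negative weights are essential: with nonnegative weights the optimal error is exactly $K-1$.

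## 1 Introduction

Image-text contrastive models such as CLIP (Radford et al., 2021), ALIGN (Jia et al., 2021) and BASIC (Pham et al., 2021) benefit from large batches, whose activations may not fit in memory. Ordinary gradient accumulation does not solve this problem, because the gradient through the first microbatch depends on the embeddings of the last. Pham et al. (2021, Algorithm 1) therefore embed the whole batch, discard the activations, and *rematerialize* them one microbatch at a time. If a backward pass costs two forward passes, this recomputation is a quarter of the encoder work.

Suppose instead that each microbatch must be back-propagated as soon as it is encoded. Only the last microbatch then knows the softmax. Multiplying its contribution by $K$ gives an unbiased gradient, but the variance grows linearly in $K$. At low temperature it seems hard to do better: each softmax row concentrates on its hardest negative, and a single unseen example can change the row completely. We show that the dependence on $K$ can nevertheless be removed, and we compute exactly how much noise must remain.

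**Overview of the method.** We give each example a random arrival time in $[0,1]$. At time $t$, a negative receives the weight $t(3p^{(1)}-p^{(2)})$. Here $p^{(1)}$ and $p^{(2)}$ are its probabilities of being drawn first and second from the softmax over the examples that have arrived, ahead of the positive. The bias of these weights integrates to zero over time (Section 4).

**Overview of the theory.** Theorem 1 bounds the error of this rule, both on the softmax matrix and on the parameter gradient. Theorem 2 gives the exact minimax trade-off between recomputation and noise, and Corollary 3 evaluates it for large batches. Theorem 4 extends the lower bound to methods that back-propagate arbitrary vectors. We make no assumption on the data distribution, and no constant depends exponentially on the inverse temperature.

| Method | Forward passes | Unbiased | Worst-case squared error per row |
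|---|---|---|---|
| Rematerialization (BASIC, GradCache) | $2K$ | yes | $0$ |
| Softmax over a microbatch or memory bank | $K$ | no | n/a |
| Best rule with nonnegative weights | $K$ | yes | $K-1$ |
| **Algorithm 1** | $K$ | yes | $\le 7/3\approx2.333$ |
| **Best rule, as $K\to\infty$** | $K$ | yes | $\ge 39/17\approx2.294$ |

*Table 1: Summary of the results for $K$ microbatches.*

## 2 Related Work

**Exact large-batch gradients.** GradCache (Gao et al., 2021) and BASIC obtain the exact gradient with two forward passes. Cheng et al. (2024) reduce the memory of the similarity matrix by tiling. For losses on sets, Bronskill et al. (2021) obtain an unbiased gradient by encoding the whole set and back-propagating through a rescaled random subset. The last-microbatch estimator above applies their idea. Theorem 2 shows that it is optimal among nonnegative rules, and worse than the best signed rule by a factor of order $K$.

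**Memory banks and global objectives.** MoCo (He et al., 2020), cross-batch memory (Wang et al., 2020) and ContAccum (Kim et al., 2024) contrast each microbatch with cached embeddings. ContAccum is the closest in purpose, since it was designed to avoid the cost of GradCache. These methods are not unbiased for the full-batch gradient. Other work addresses minibatch bias with state carried across training steps (Yuan et al., 2022; Chen et al., 2022; Almpanakis and Kreshuk, 2026). Our guarantees hold within a single step.

**Unbiased estimation from partial samples.** Our correction term is a jackknife (Quenouille, 1956), and its cancellation over time resembles randomized telescoping (Rhee and Glynn, 2015). Signed coefficients appear in the extrapolation method of Good and Toulmin (1956) and in the unbiased estimators of a maximum of Cohen and Kaplan (2011). Our problem differs in that the sample size varies along the stream, and unbiasedness is required only on average over these sizes.

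**Proof techniques.** We use the classical representation of the softmax by an exponential race (see Yellott, 1977). The reduction from scores to ranks by Ramsey's theorem follows Moran, Snir and Manber (1985). Diagonalizing a kernel through its action on polynomials is a standard method, developed extensively by Diaconis, Khare and Saloff-Coste (2008).

## 3 Background on Microbatching the Contrastive Loss

Fix a batch of $B\ge2$ image-text pairs with unit embeddings $x_i,y_i\in\mathbb R^D$, where $D\geq 2$. The embeddings of a pair depend on that pair and on the weights $\theta$. For a temperature $\tau>0$, let

$$A_{ij}=x_i^\top y_j/\tau,\qquad w_{ij}=e^{A_{ij}},\qquad P_{ij}=\frac{w_{ij}}{\sum_l w_{il}}.$$

In row $i$, pair $i$ is the *anchor* and the other $N=B-1$ pairs are the *negatives*. We write $P_i=(P_{ij})_{j\ne i}$.

We study the row loss $-\frac1B\sum_i\log P_{ii}$. The column loss is obtained by exchanging images and texts, and it can be handled in the same encoder passes. The gradient of the row loss is

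$$g=\frac1B\sum_{i\ne j}P_{ij}\big(H^{\rm anc}_{ij}+H^{\rm neg}_{ij}\big),$$

where

$$H^{\rm anc}_{ij}=\frac{(\partial_\theta x_i)^\top(y_j-y_i)-(\partial_\theta y_i)^\top x_i}{\tau},\qquad H^{\rm neg}_{ij}=\frac{(\partial_\theta y_j)^\top x_i}{\tau}.$$

Each $P_{ij}$ is thus needed twice: on the *anchor side*, when we back-propagate through pair $i$, and on the *negative side*, when we back-propagate through pair $j$.

**Schedules.** The batch is shuffled uniformly and split into $K$ microbatches of size $M=B/K$. A *schedule with $q$ recomputations*, $0\le q<K$, is a fixed sequence of $K+q$ forward passes. Each microbatch gets one backward pass, immediately after a forward pass on it. A pair is *visible* once it has been embedded.

Let $n_k+1$ be the number of visible pairs at the $k$-th backward pass. At least $K-k$ forward passes remain at that point, so

$$n_k\le M\min\{k+q,K\}-1,\qquad n_K=N. \tag{1}$$

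The *preview schedule* attains equality for every $k$. It first embeds the last $q$ microbatches and then processes all $K$ in order.

**Rules.** A *rule* chooses $\hat P^{\rm anc}_{ij}$ at the backward pass of pair $i$, and $\hat P^{\rm neg}_{ij}$ at the backward pass of pair $j$. It may use $\tau$, the shuffle, the visible embeddings and its own randomness. A weight is zero unless both $i$ and $j$ are visible when it is chosen. The accumulated gradient is

$$\hat g=\frac1B\sum_{i\ne j}\big(\hat P^{\rm anc}_{ij}H^{\rm anc}_{ij}+\hat P^{\rm neg}_{ij}H^{\rm neg}_{ij}\big).$$

We drop the superscript in statements that hold for each side.

A rule is *unbiased* if $\mathbb E\hat P_{ij}=P_{ij}$ for all $i\neq j$, all batches and all temperatures. The expectation is over the shuffle and the rule's randomness. Such a rule has $\mathbb E\hat g=g$. Its *risk* on a side is

$$\sup_{\text{batch},\,\tau,\,i}\ \mathbb E\|\hat P_i-P_i\|_2^2.$$

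For scale, the supremum of $\|P_i\|_2^2$ is $1$.

## 4 Batch Size Scaling with a Single Forward Pass

**First and second place.** Let $S$ be a set of negatives of row $i$. Draw the elements of $S\cup\{i\}$ without replacement, with probabilities proportional to $w_{il}$. For $j\in S$, let $p^{(r)}_{ij}(S)$ be the probability that $j$ is drawn $r$-th and before $i$. With $W=w_{ii}+\sum_{l\in S}w_{il}$,

$$p^{(1)}_{ij}(S)=\frac{w_{ij}}W,\qquad p^{(2)}_{ij}(S)=\frac{w_{ij}}W\sum_{l\in S\setminus\{j\}}\frac{w_{il}}{W-w_{il}}.$$

The first quantity is the usual softmax over a memory bank $S$. The second is its jackknife correction $\sum_{l\in S\setminus\{j\}}\big[p^{(1)}_{ij}(S\setminus\{l\})-p^{(1)}_{ij}(S)\big]$.

> **Algorithm 1 (no recomputation).**
>
> 1. Draw independent uniform times $T_1,\dots,T_B\in[0,1]$. Sort the pairs by time and cut them into $K$ microbatches.
> 2. For $i\ne j$, put $t=\max\{T_i,T_j\}$ and $S=\{l\ne i:T_l\le t\}$, and define
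> $$\omega_{ij}=t\,\big(3p^{(1)}_{ij}(S)-p^{(2)}_{ij}(S)\big).$$
> 3. Encode each microbatch in turn and cache its embeddings. Through each of its pairs $i$, back-propagate
> $$dx_i=\frac1{B\tau}\sum_{j:T_j<T_i}\omega_{ij}(y_j-y_i),\qquad dy_i=\frac1{B\tau}\sum_{j:T_j<T_i}(\omega_{ji}x_j-\omega_{ij}x_i).$$

This is the rule $\hat P^{\rm anc}_{ij}=\omega_{ij}\mathbf 1\{T_j<T_i\}$, $\hat P^{\rm neg}_{ij}=\omega_{ij}\mathbf 1\{T_i<T_j\}$. It uses only visible embeddings.

**Cost.** In a row, every negative except the largest has $w_{il}/W\le1/2$. The expansion $w/(W-w)=\sum_{m\ge1}(w/W)^m$ therefore evaluates the sum in $p^{(2)}$ to within $2^{1-b}$ from the largest weight and $b$ running power sums of the others. The work outside the encoders is $O(B^2(D+b))$ with $O(B(D+b))$ memory. For $b\le D$, this is the same order of work as evaluating the exact loss.

## 5 Theoretical Insight on the Role of Rematerialization

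We first analyze Algorithm 1. Its gradient error depends on whether some pair is a hard negative for many anchors. We measure this by the *load*

$$h_l=1-P_{ll}+\sum_{i\ne l}\sum_{r=1}^N r^{-3/2}\,p^{(r)}_{il}\big([B]\setminus\{i\}\big).$$

Each place in a row is taken by at most one negative, so the average load is at most $1+\zeta(3/2)<3.7$.

**Theorem 1.** *Algorithm 1 is unbiased. For every $K$, every batch, every $\tau$ and every row $i$,*

$$\mathbb E\|\hat P_i-P_i\|_2^2\le\min\Big\{\frac73,\ 31\|P_i\|_2^2\Big\}.$$

*If all Jacobians $\partial_\theta x_i$ and $\partial_\theta y_i$ have operator norm at most $L$, then*

$$\mathbb E\|\hat g-g\|_2^2\le\frac{(96L)^2}{\tau^2B}\cdot\frac1B\sum_{l=1}^Bh_l^2.$$

*Proof.* See Appendix A.1. ∎

Rows that are diffuse or already well classified therefore receive little noise. When the loads have bounded mean square, the added gradient variance has the $1/B$ scaling of ordinary minibatch noise, even for microbatches of size one.

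The next theorem identifies the best possible rule. For integers $n,d\ge0$, let

$$\gamma_d(n)=\prod_{s=1}^d\frac{n-s}{n+s}.$$

**Theorem 2.** *Fix a schedule. On each side, the minimum risk of an unbiased rule is*

$$V=\sum_{d=0}^{N-1}\frac{(2d+1)\,\gamma_d(N)^2}{\frac1K\sum_{k=1}^Kn_k\gamma_d(n_k)}\;-\;1,$$

*and one rule attains it on both sides. Among unbiased rules with nonnegative weights, the minimum risk is $K/K_0-1$, where $K_0=\#\{k:n_k=N\}$. For given $q$, the preview schedule minimizes both quantities, and it has $K_0=q+1$.*

*Proof.* See Appendices A.2 and A.3. ∎

For large batches the sum becomes an integral.

**Corollary 3.** *Use the preview schedule and let $B\to\infty$. Suppose that the empirical distribution of $\min\{k+q,K\}/K$, $k\in[K]$, converges weakly to $\nu$. Then*

$$V\longrightarrow\int_0^\infty\frac{e^{-2u}}{\rho(u)}\,du-1,\qquad \rho(u)=\int te^{-u/t}\,d\nu(t).$$

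*In particular, if $q=0$ and $K\to\infty$, then $\rho(u)=\int_0^1te^{-u/t}dt$ and the limit lies in $[39/17,\,7/3]$.*

*Proof.* See Appendix A.4. ∎

| $(K,q)$ | $(2,0)$ | $(8,0)$ | $(8,3)$ | $(\infty,0)$ | $(\infty,K/2)$ |
|---|---|---|---|---|---|
| Nonnegative weights | 1 | 7 | 1 | $\infty$ | 1 |
| Signed weights | 0.62 | 1.7 | 0.35 | 2.3 | 0.27 |

*Table 2: Optimal risks as $B\to\infty$. The last row is evaluated numerically. BASIC-L was trained with $K=8$.*

A method could also abandon pair weights and choose the back-propagated vectors directly. The same constant bounds its gradient error from below.

**Theorem 4.** *Fix a schedule and $D\ge2B+1$. Consider a method that back-propagates arbitrary vectors through $x_i$ and $y_i$, chosen from the information available to a rule. Suppose that $\mathbb E\hat g=g$ for all encoders, batches and temperatures. Then for every $\varepsilon>0$ there are encoders with $L=1$, a batch and a temperature such that*

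$$\mathbb E\|\hat g-g\|_2^2\ge\frac{V-\varepsilon}{\tau^2B}.$$

*Proof.* See Appendix A.5. ∎

## 6 Limitations

**We report no training experiments.** Whether the saved forward pass outweighs the added noise depends on the model and the data. The constants $31$ and $96$ in Theorem 1 are not optimized, and the gradient bound weakens when a few pairs have very large loads.

**Optimality is in the worst case.** The hard instances have low temperature, and other rules may do better on diffuse rows. The exact constant in Theorem 2 concerns the softmax weights. We do not determine the sharp constant for the parameter gradient.

**The computational model is restricted.** It excludes data-dependent schedules, information from earlier training steps, and encoders that couple examples through batch statistics.

## 7 Conclusion

The second forward pass in contrastive gradient accumulation reduces variance, but unbiased large-batch gradients can be obtained without it. With signed weights, the worst-case error per softmax row is bounded by a universal constant, and Theorem 2 gives the exact amount by which each recomputed microbatch lowers it.

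## Appendix A. Proofs

We use the following *race* for row $i$. Let $\eta_l$, $l\in[B]$, be independent exponential variables with rates $w_{il}$, independent of the shuffle and the arrival times. Call a negative $j$ *active* if $\eta_j<\eta_i$. Let $R_j$ be its rank among all negatives in increasing order of $\eta$. By memorylessness,

$$p^{(r)}_{ij}(S)=\Pr(j\text{ is active and has rank }r\text{ in }S),\qquad P_{ij}=\Pr(j\text{ is active},\ R_j=1). \tag{2}$$

If any negative is active, then so is the negative of rank one.

### A.1 Analyzing Algorithm 1

Fix a side and a row $i$. Let $\alpha_1=3$, $\alpha_2=-1$ and $\alpha_r=0$ for $r\geq3$. For a negative $j$, take $t$ and $S$ as in Algorithm 1, and let $r_j$ be the rank of $j$ in $S$. Let $I_j$ be the indicator of $T_j<T_i$ on the anchor side, and of $T_i<T_j$ on the negative side. By (2),

$$\hat P_{ij}=\mathbb E_\eta Z_{ij},\qquad Z_{ij}=I_j\,\mathbf 1\{j\text{ active}\}\,t\,\alpha_{r_j}.$$

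On either side, $\Pr(I_j=1,\ t\in dt)=t\,dt$. Given $T_i$ and $T_j$, each other negative lies in $S$ independently with probability $t$.

**Unbiasedness and the bound $7/3$.** Fix the race, and let $j$ be active with $R_j=R$. Given $t$, the variable $r_j-1$ is binomial with parameters $R-1$ and $t$. Hence

$$\mathbb E_TZ_{ij}=\int_0^1\big[3t^2(1-t)^{R-1}-(R-1)t^3(1-t)^{R-2}\big]dt=\Big[t^3(1-t)^{R-1}\Big]_0^1=\mathbf 1\{R=1\}.$$

Together with (2), this proves unbiasedness. Similarly,

$$\mathbb E_TZ_{ij}^2=\int_0^1\big[9t^3(1-t)^{R-1}+(R-1)t^4(1-t)^{R-2}\big]dt=\frac{54+24\cdot\mathbf 1\{R\ge2\}}{R(R+1)(R+2)(R+3)}. \tag{3}$$

The sum of (3) over $R\ge1$ is $\frac{54}{18}+24\big(\frac1{18}-\frac1{24}\big)=\frac{10}3$. So $\mathbb E_T\|Z_i-\mathbb E_TZ_i\|^2\le\frac{10}3-1$ if some negative is active, and $Z_i=0$ otherwise. Since $\hat P_i-P_i=\mathbb E_\eta[Z_i-\mathbb E_TZ_i]$, Jensen's inequality gives the bound $7/3$.

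**The relative bound.** Rescale the rates to $w_l=P_{il}$, and put $Q=\|P_i\|^2$. From $|\alpha_r|\le3\cdot3^{-(r-1)}$, conditioning on $\eta_j=s$ gives

$$|\hat P_{ij}|\le3tI_j\int_0^\infty w_je^{-s(w_i+w_j)}\prod_{l\in S\setminus\{j\}}b_l(s)\,ds,\qquad b_l(s)=\tfrac13+\tfrac23e^{-sw_l}.$$

We have $b_l(s+s')-b_l(s)b_l(s')=\frac29(1-e^{-sw_l})(1-e^{-s'w_l})\ge0$. Squaring the integral therefore yields

$$\hat P_{ij}^2\le9t^2I_j\int_0^\infty s\,w_j^2e^{-s(w_i+w_j)}\prod_{l\in S\setminus\{j\}}b_l(s)\,ds.$$

Define

$$a=2t/3,\qquad \Phi(s)=sw_i+\sum_{l\ne i}(1-e^{-sw_l}),\qquad \Psi=\Phi-s\Phi'.$$

Given $T_i$ and $T_j$, the mean of $e^{-sw_i}\prod_{l\in S\setminus\{j\}}b_l(s)$ is

$$e^{-sw_i}\prod_{l\ne i,j}\big(1-a(1-e^{-sw_l})\big)\le e^{a-a\Phi(s)}.$$

Also $\Psi'(s)=\sum_{j\ne i}sw_j^2e^{-sw_j}$. Summing over $j$ gives

$$\mathbb E\|\hat P_i\|^2\le9\int_0^1t^3e^{a}\int_0^\infty\Psi'(s)e^{-a\Phi(s)}\,ds\,dt. \tag{4}$$

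By Jensen's inequality, $\Phi'(s)=w_i+\sum_{l\ne i}w_le^{-sw_l}\ge e^{-sQ}$. Integrating shows that $1-Q\Phi\le e^{-sQ}$. As $0\le\Phi\le s$, we obtain $\Phi(1-Q\Phi)\le se^{-sQ}\le s\Phi'$, that is, $\Psi\le Q\Phi^2$.

The function $\Phi$ increases from $0$ to $\infty$, so integration by parts gives

$$\int_0^\infty\Psi'e^{-a\Phi}ds=a\int_0^\infty\Psi\,\Phi'e^{-a\Phi}ds\le aQ\int_0^\infty v^2e^{-av}dv=\frac{2Q}{a^2}.$$

Thus (4) is at most

$$\frac{81}2Q\int_0^1te^{2t/3}dt=\frac{81}2\Big(\frac94-\frac34e^{2/3}\Big)Q<32Q.$$

Subtracting $\|\mathbb E\hat P_i\|^2=Q$ gives the bound $31Q$.

**The gradient bound.** Let $\hat g^{-l}$ be the output of Algorithm 1 with pair $l$ deleted, keeping the factor $1/B$. It does not depend on $T_l$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate, gives

$$\mathbb E\|\hat g-g\|^2\le\sum_l\mathbb E\|\hat g-\hat g^{-l}\|^2. \tag{5}$$

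Fix a side and a race in every row. We bound the sum of the $L^2(T)$ norms of the changes in the variables $Z_{ij}$ when $l$ is deleted.

Row $l$ disappears. By (3), it contributes at most $\sqrt{78}\,\zeta(2)<15$. It contributes nothing unless it has an active negative, an event of probability $1-P_{ll}$.

A row $i\ne l$ changes only if $l$ is active in it. Let $R$ be the rank of $l$. The entry $Z_{il}$ contributes at most $\sqrt{78}R^{-2}$, and entries of smaller rank are unchanged. An entry of rank $R'>R$ changes only if $T_l<t$. It then changes by at most $4t$ if none of its other $R'-2$ predecessors lies in $S$, by at most $t$ if exactly one does, and otherwise not at all. Its mean squared change is therefore at most

$$\int_0^1t^4\big[16(1-t)^{R'-2}+(R'-2)t(1-t)^{R'-3}\big]dt\le504\,\frac{(R'-2)!}{(R'+3)!}\le\frac{504}{R'^5}.$$

In total, row $i$ contributes at most $\sqrt{78}R^{-2}+\frac23\sqrt{504}\,R^{-3/2}\le24R^{-3/2}$.

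Averaged over the races, these contributions sum to at most $24h_l$ on each side. Since $\|H^{\rm anc}_{ij}\|\le3L/\tau$ and $\|H^{\rm neg}_{ij}\|\le L/\tau$, Minkowski's inequality gives $\|\hat g-\hat g^{-l}\|_{L^2}\le96Lh_l/(\tau B)$. Substituting in (5) completes the proof of Theorem 1. ∎

### A.2 Reducing general rules to a quadratic program

Fix a schedule, a side and $i\ne j$. For an $n_k$-set $S$ of negatives containing $j$, let $\mathcal E_j(k,S)$ be the event that $\hat P_{ij}$ is chosen at the $k$-th backward pass and the visible set is then $S\cup\{i\}$.

The pair being back-propagated falls in pass $k$ with probability $1/K$. Given this, the other visible pairs form a uniform $n_k$-subset of the remaining $N$ pairs. On both sides, therefore,

$$\Pr\big(\mathcal E_j(k,S)\big)=\frac1K\binom N{n_k}^{-1}. \tag{6}$$

For fixed $j$ these events are disjoint, and $\hat P_{ij}=0$ outside their union.

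Let $\Lambda_n$ be the $N\times n$ matrix

$$\Lambda_n(R,r)=\binom{R-1}{r-1}\binom{N-R}{n-r}\Big/\binom Nn.$$

This is the probability that the $r$-th smallest element of a uniform $n$-subset of $[N]$ equals $R$. Each column sums to one, and $\Lambda_N=I$. Terms with $n_k=0$ are empty. Define

$$C=\min\Big\{\frac1K\sum_k\|c_k\|^2\ :\ c_k\in\mathbb R^{n_k},\ \ \frac1K\sum_k\Lambda_{n_k}c_k=e_1\Big\}. \tag{7}$$

Let $C_+$ be the same minimum restricted to $c_k\ge0$. Both programs are feasible because $n_K=N$.

**Lemma 5.** *Some unbiased rule has risk at most $C-1$ on both sides. Some nonnegative unbiased rule has risk at most $C_+-1$ on both sides.*

*Proof.* Take an optimal family $(c_k)$, and on $\mathcal E_j(k,S)$ set

$$\hat P_{ij}=\sum_rc_k(r)\,p^{(r)}_{ij}(S).$$

Then $\hat P_{ij}=\mathbb E_\eta Z_j$, where $Z_j=\mathbf 1\{j\text{ active}\}\,c_k(\text{rank of }j\text{ in }S)$ on $\mathcal E_j(k,S)$, and $Z_j=0$ off these events.

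Fix the race. For active $j$, (6) gives

$$\mathbb EZ_j=\frac1K\sum_k(\Lambda_{n_k}c_k)(R_j)=\mathbf 1\{R_j=1\},\qquad \mathbb EZ_j^2=\frac1K\sum_{k,r}\Lambda_{n_k}(R_j,r)\,c_k(r)^2.$$

The rule is unbiased by (2). Since the columns of $\Lambda_n$ sum to one, $\sum_j\mathbb EZ_j^2\le C$. Jensen's inequality over the race bounds the risk by $C-1$, as in A.1. The same argument applies to $C_+$. ∎

For the converse, a *row rule* is a choice of the weights $\hat P_i$ on one side that depends only on the shuffle, the scores $A_{ij}$ of the visible negatives, and independent randomness. As before, a weight is zero unless both of its pairs are visible.

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there are a finite set $\mathcal A$ of score rows with $A_{ii}=0$ and a distribution $\pi$ on $\mathcal A$ such that every row rule unbiased on $\mathcal A$ satisfies*

$$\mathbb E_\pi\mathbb E\|\hat P_i-P_i\|^2\ge C-1-\varepsilon.$$

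*The same statement holds for nonnegative row rules with $C_+$ in place of $C$.*

*Proof.* By compactness, there is $\delta\in(0,1)$ such that no family $(c_k)$ satisfies both

$$\frac1K\sum_k\|c_k\|^2\le C-\varepsilon\qquad\text{and}\qquad\Big\|\frac1K\sum_k\Lambda_{n_k}c_k-e_1\Big\|_\infty\le2\delta. \tag{8}$$

Put $\beta=\log(B/\delta)$ and $\Omega=\{\beta,2\beta,\dots,m\beta\}$, with $m\geq N$ chosen below. Let $\mathcal A$ consist of all rows with $A_{ii}=0$ whose other entries are distinct elements of $\Omega$. For such a row, $P_i$ is entrywise within $\delta$ of the indicator of the largest score.

Suppose that an unbiased row rule has error at most $C-1-\varepsilon$ on every row of $\mathcal A$. Then $\mathbb E\|\hat P_i\|^2\le C-\varepsilon$ on every row.

For an $N$-set $U\subseteq\Omega$, assign its scores to the negatives by a uniform bijection. Given an $n_k$-subset $U'\subseteq U$, let $S$ be the negatives with scores in $U'$, and let $j$ carry the $r$-th largest of these scores. Define

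$$c_k^{U'}(r)=\mathbb E\big[\hat P_{ij}\mid\mathcal E_j(k,S)\big].$$

Under this conditioning, the joint law of the shuffle and the visible scores does not depend on $U\setminus U'$. Hence $c_k^{U'}$ depends only on $k$ and $U'$. By (6) and Jensen's inequality,

$$\frac1K\sum_k\binom N{n_k}^{-1}\sum_{U'\subseteq U,\ |U'|=n_k}\|c_k^{U'}\|^2\le C-\varepsilon. \tag{9}$$

In particular, all entries of these vectors lie in $[-b,b]$, where $b=(K2^NC)^{1/2}$ does not depend on $m$.

Partition $[-b,b]$ into finitely many intervals of length at most $\delta$. For each $k$, color the $n_k$-subsets $U'$ of $\Omega$ by the intervals containing the entries of $c^{U'}_k$. Ramsey's theorem states that, for a fixed number of colors, every coloring of the $n$-subsets of a sufficiently large set is constant on the $n$-subsets of some subset of any prescribed size. Apply it successively for $k=1,\dots,K$. For $m$ large enough in terms of $N,K,b,\delta$, we obtain an $N$-set $U$ on which all $K$ colorings are constant.

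Let $c_k$ have the smallest norm among the vectors $c_k^{U'}$ with $U'\subseteq U$. By (9), the first condition in (8) holds. Now consider the mean weight of the negative with the $R$-th largest score in $U$. By (6) and the choice of $U$, it is within $\delta$ of $\frac1K\sum_k(\Lambda_{n_k}c_k)(R)$. By unbiasedness, it is within $\delta$ of $\mathbf 1\{R=1\}$. So the second condition in (8) also holds, a contradiction.

It remains to find $\pi$. Averaging out a rule's own randomness preserves unbiasedness, does not increase its errors, and makes them finite. Consider the vectors in $\mathbb R^{\mathcal A}$ that dominate the error vector of some unbiased row rule. They form a nonempty convex set, which we have shown to be disjoint from the open orthant $\{z:z<(C-1-\varepsilon)\mathbf 1\}$. A separating hyperplane has a nonnegative normal, and normalizing it gives $\pi$.

For nonnegative rules all $c_k^{U'}$ are nonnegative, so the same proof works with $C_+$. ∎

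### A.3 Solving the program and combining the lemmas

We use the discrete Chebyshev polynomials (Szegő, 1975, Section 2.8), which are orthogonal for counting measure on $N$ consecutive integers. In the standard normalization, the polynomial of degree $d<N$ has squared norm $\frac N{2d+1}\prod_{s=1}^d(N^2-s^2)$, and its value at the first point is $(-1)^d\prod_{s=1}^d(N-s)$. The corresponding orthonormal basis $u_0,\dots,u_{N-1}$ of $\mathbb R^N$ therefore satisfies

$$u_d(1)^2=(2d+1)\gamma_d(N)/N. \tag{10}$$

**Lemma 7.** *For $0\le n\le N$ and $0\le d<N$,*

$$\Lambda_n\Lambda_n^\top u_d=\frac{n\gamma_d(n)}{N\gamma_d(N)}\,u_d.$$

*Proof.* The case $n=0$ is trivial. Write $z^{\overline d}$ and $z^{\underline d}$ for rising and falling factorials. The Vandermonde identities give

$$\sum_R\Lambda_n(R,r)R^{\overline d}=r^{\overline d}\,\frac{\binom{N+d}{n+d}}{\binom Nn}=r^{\overline d}\prod_{s=1}^d\frac{N+s}{n+s},$$

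$$\sum_r\Lambda_n(R,r)(r-1)^{\underline d}=(R-1)^{\underline d}\,\frac{\binom{N-1-d}{n-1-d}}{\binom Nn}=(R-1)^{\underline d}\,\frac nN\prod_{s=1}^d\frac{n-s}{N-s}.$$

Both sides of the second identity vanish when $d\ge n$. Thus $\Lambda_n\Lambda_n^\top$ preserves the polynomials of degree at most $d$, and it multiplies the coefficient of degree $d$ by the stated factor. It is triangular in the orthonormal basis $(u_d)$ and symmetric, hence diagonal. ∎

*Proof of Theorem 2.* Every row of Lemma 6 can be realized in dimension two. Take $\tau=1/(m\beta)$, all $x_l=(1,0)$, and

$$y_j=\Big(\tau A_{ij},\sqrt{1-\tau^2A_{ij}^2}\Big).$$

On these batches the visible embeddings reveal only the visible scores, so every rule induces a row rule. Lemmas 5 and 6 then show that the minimum risks are $C-1$ and $C_+-1$.

Let $\Gamma=\frac1K\sum_k\Lambda_{n_k}\Lambda_{n_k}^\top$, which satisfies $\Gamma\succeq I/K$. The least-norm problem (7) has solution $c_k=\Lambda_{n_k}^\top\Gamma^{-1}e_1$ and value $C=e_1^\top\Gamma^{-1}e_1$. Lemma 7 and (10) give $C=V+1$.

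Now suppose that all $c_k\ge0$. If $n_k<N$, then $\Lambda_{n_k}(r+1,r)>0$ for every $r\le n_k$. Row $r+1$ of the constraint therefore forces $c_k(r)=0$. The remaining $K_0$ vectors sum to $Ke_1$. Their cost is smallest when they are equal, which gives $C_+=K/K_0$.

Finally, $n\gamma_d(n)$ is nondecreasing on the nonnegative integers. By (1), the preview schedule minimizes $V$ and maximizes $K_0$. ∎

### A.4 The large-batch limit

*Proof of Corollary 3.* Write $V+1=\int_0^\infty F_N(u)\,du$, where $F_N=0$ on $[N,\infty)$ and

$$F_N(u)=\frac{\gamma_d(N)^2}{\frac1K\sum_k\frac{n_k}N\gamma_d(n_k)}\qquad\text{for }\ \frac{d^2}N\le u<\frac{(d+1)^2}N,\quad 0\le d<N.$$

The inequalities $2z\le\log\frac{1+z}{1-z}\le\frac{2z}{1-z^2}$ on $[0,1)$ give, for $d<n$,

$$\exp\Big(-\frac{d(d+1)}{n(1-d^2/n^2)}\Big)\le\gamma_d(n)\le\exp\Big(-\frac{d(d+1)}n\Big). \tag{11}$$

Fix $u>0$ and put $t=n/N$. By (11), $t\gamma_d(n)-te^{-u/t}\to0$ uniformly for $t$ bounded away from zero. Both terms lie in $[0,t]$, so the convergence is uniform in all $t$. Hence $F_N(u)\to e^{-2u}/\rho(u)$.

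For domination, let $B\ge5$. At least a fifth of the indices $k$ have $n_k\ge3N/4$. If $d\le N/4$, these indices and (11) give

$$F_N(u)\le\tfrac{20}3e^{-d(d+1)/(2N)}.$$

If $d>N/4$, the index $k=K$ alone gives

$$F_N(u)\le K\gamma_d(N)\le Be^{-N/32}e^{-d(d+1)/(2N)}.$$

Since $d(d+1)/N\ge u-1$, the functions $F_N$ are bounded by an absolute constant times $e^{-u/2}$. Dominated convergence proves the limit.

When $q=0$ and $K\to\infty$, the measure $\nu$ is uniform, and $\int_0^\infty u^r\rho(u)\,du=r!/(r+3)$. By Cauchy–Schwarz,

$$\int_0^\infty\frac{e^{-2u}}{\rho(u)}du\ \ge\ \frac{\big(\int_0^\infty(9+5u)e^{-u}du\big)^2}{\int_0^\infty(9+5u)^2\rho(u)\,du}=\frac{196}{119/2}=\frac{56}{17}.$$

This gives the lower bound $39/17$. The upper bound $7/3$ follows from Theorem 1. ∎

### A.5 Arbitrary back-propagated vectors

*Proof of Theorem 4.* We may assume that $V>0$. Fix $\varepsilon'\in(0,1)$, and draw the rows of $A$ independently from the distributions given by Lemma 6 for the anchor side with accuracy $\varepsilon'$. Draw independent uniform signs $\xi_j$.

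Choose orthonormal vectors $e_0,e_1,\dots,e_B,f_1,\dots,f_B$. Take $\tau$ so small that $\tau^2\sum_iA_{ij}^2\le\varepsilon'$ for every $j$ and every choice of rows from the finite sets in the lemma. Set

$$x_i=e_i,\qquad y_j=\tau\sum_iA_{ij}e_i+\sqrt{1-\varepsilon'}\,\xi_jf_j+\lambda_je_0,$$

where $\lambda_j\ge0$ makes $y_j$ a unit vector. These embeddings have similarity matrix $A$.

Let the encoders be normalized lookup tables, with a separate parameter block for each embedding, evaluated at these unit vectors. Their Jacobians are projections onto tangent spaces, so $L=1$.

For $j\ne i$, let $g_{ij}$ and $\hat g_{ij}$ be the $f_j$-coordinates of $g$ and $\hat g$ in the block of $x_i$. Then

$$g_{ij}=\kappa\,\xi_jP_{ij},\qquad \kappa=\frac{\sqrt{1-\varepsilon'}}{B\tau}.$$

Define $\hat P_{ij}=\kappa^{-1}\mathbb E_\xi[\xi_j\hat g_{ij}]$. These weights are unbiased. If $j$ is not visible at the backward pass of $i$, then $\hat g_{ij}$ does not depend on $\xi_j$, so $\hat P_{ij}=0$. The score $A_{ij}$ appears only in $y_j$, so with the other rows fixed, $\hat P_i$ is a row rule.

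Averaging over $A$ and $\xi$, Jensen's inequality and Lemma 6 give

$$\mathbb E\|\hat g-g\|^2\ge\kappa^2\sum_i\mathbb E\|\hat P_i-P_i\|^2\ge\frac{(1-\varepsilon')(V-\varepsilon')}{\tau^2B}.$$

Some realization of $(A,\xi)$ attains at least this average. Taking $\varepsilon'$ small enough proves the theorem. ∎
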